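\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\WCV}{\mathrm{WCV}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\LEDGER}{\textnormal{\textsc{Ledger}}}

\title{A Short Proof for Constrained Online Learning\\ with Noisy Constraint Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with adversarial constraints when gradients and
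constraint values are seen through unbiased noise of finite variance.
\citet{aggarwal2026} proved that the algorithm \LEDGER\ has $O(\sqrt T)$ expected regret
against the best feasible action in hindsight, while its largest overspend over an
interval of rounds has expectation $O(\sqrt{T\log(eT)})$. We obtain these guarantees, under
the same assumptions and with smaller bounds at every horizon, by a simpler argument. The
constraint is weighted by a Shiryaev--Roberts statistic divided by the square root of a
running total. The statistic obeys a linear recursion, and summing this recursion pays for
the cost of the weights in gradient descent. The same running total dominates the
exponentiated overspend of every interval, up to a polynomial factor. No reset, potential
function, adaptive regularizer, or auxiliary projected sequence is needed. Our lemmas also
give a one-page proof of the theorem for \LEDGER\ itself, with all of its stated constants.
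\end{abstract}

\section{Introduction}
\label{sec:intro}

In constrained online convex optimization, a learner repeatedly selects a point $x_t$ of a
convex set and is charged a convex loss $\ell_t(x_t)$ and a convex constraint value
$\gamma_t(x_t)$. A positive constraint value is an overspend. The learner competes with a
fixed action that never overspends, and it should keep its own overspend small.

\citet{aggarwal2026} studied this problem when the learner receives only noisy estimates of
the two gradients and of the constraint value. Overspend is measured there by the
\emph{budget violation}, the largest sum of true constraint values over a window of
consecutive rounds. The main result of that paper, its Theorem~4.1, gives $O(\sqrt T)$
expected regret and $O(\sqrt{T\log(eT)})$ expected budget violation. The noise needs only
second moments, and no action has to be strictly feasible. The same paper shows that, at a
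fixed positive noise level, square-root regret forces this order of violation. Our purpose
is to simplify the proof of the upper bound.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item \textbf{Both guarantees from one linear recursion.}
Algorithm~\ref{alg:main} uses the same inputs and feedback as \LEDGER, and one projection
per round, but a different constraint weight. Its bounds (Theorem~\ref{thm:main}) are
smaller than those stated for \LEDGER\ for all values of the parameters; see
Table~\ref{tab:results}. Section~\ref{sec:proof} contains the complete proof, which uses no
outside result beyond the inequalities of Jensen, Cauchy--Schwarz, and Doob.
\item \textbf{A short proof of the original statement.}
The theorem of \citet{aggarwal2026} also contains an inequality about the internal state of
\LEDGER. We restate that theorem in full as Theorem~\ref{thm:ledger} and derive it from our
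lemmas in Appendix~\ref{app:ledger}. Theorem~\ref{thm:main} does not depend on this
appendix.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Algorithm} & \textbf{Expected regret} & \textbf{Expected budget violation}\\
\midrule
\LEDGER & $4L\sqrt T+\frac1{32}+\frac{202}{17}\Lambda_T$
& $F_T+8L\sqrt{2T\Lambda_T}+4\sigma\sqrt T$\\
Algorithm~\ref{alg:main} & $4L\sqrt T$ & $11B_v\sqrt{T\log(2T)}+4\sigma\sqrt T$\\
\bottomrule
\end{tabular}
\caption{\textbf{Upper bounds under the same assumptions.} The constants $L,B_v,\sigma$ are
defined in Section~\ref{sec:setting}, and $\Lambda_T,F_T$ in Theorem~\ref{thm:ledger}. One
always has $F_T>11B_v\sqrt{T\log(2T)}$.}
\label{tab:results}
\end{table}

\paragraph{Technical approach.}
Gradient descent on $\ell_t+w_t\gamma_t$ with step sizes proportional to $1/S_t$ costs about
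$S_T+\sum_t(1+w_t^2)/S_t$. Without a strictly feasible action the weights $w_t$ can be
large, so their share of this cost has to be recovered from the weighted constraint values.
\LEDGER\ does so by subtracting an adaptive regularizer from a balance that is reset at
zero. Its analysis must then control a nonlinear potential across resets, and also the
total amount subtracted.

We let $R_t$ be a sum of exponentiated, discounted overspends over all windows that end at
round $t-1$. We set $S_t^2=t+R_1+\dots+R_t$ and take $w_t$ proportional to $R_t/S_t$. The
conditional mean of $R_{t+1}$ is bounded linearly in $R_t$. When this bound is divided by
$S_t$ and summed, the constant discount pays for the growth of $S_t$ beyond $\sqrt t$, and
the change of denominator from $S_t$ to $S_{t+1}$ pays for $\sum_tw_t^2/S_t$. This gives
the regret bound together with $\E S_{T+1}=O(T)$. Every window contributes a term to
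$S_{T+1}^2$, so taking a logarithm gives the budget bound.

\paragraph{Related work.}
Long-term constraints in online convex optimization go back to \citet{mahdavi2012}.
\citet{sinha2024} used exponential constraint weights and bounded them through the trivial
lower bound on regret, as we do. The constant discount and the idea of cancelling the cost
of the weights through the dual update appear in \citet{yu2026}. Their adaptive regularizer
is used by \citet{aggarwal2026} and \citet{yuwei2026}, and our division by $S_t$ takes its
place. \citet{zhang2022} use a related cancellation in parameter-free learning. From
\citet{aggarwal2026} we take the model, the bounded value of Lemma~\ref{lem:value}, and the
passage from truncated observations to true values in Lemma~\ref{lem:window}; both lemmas
are proved below.

The recursion for $R_t$ is the change-detection statistic of \citet{shiryaev1963} and
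\citet{roberts1966}, whereas a balance reset at zero is the CUSUM statistic of
\citet{page1954}. \citet{shin2022} develop nonparametric forms of both. Dividing by the
square root of a running sum is familiar from AdaGrad \citep{duchi2011}, and bounding the
exponential of a truncated observation by a quadratic follows \citet{catoni2012}. To handle
a comparator chosen in hindsight, \citet{aggarwal2026} uses the auxiliary sequence of
\citet{nemirovski2009}. We use a weighted second-moment computation, which is a form of the
classical conditional square function inequality for martingales \citep[see][]{wang1991}.

\section{Setting}
\label{sec:setting}

We work in the model of \citet{aggarwal2026}. The decision set $\Kset\subseteq\R^d$ is
compact and convex, with diameter at most $D>0$ and Euclidean projection $\Pi_\Kset$. In
round $t=1,\dots,T$ the learner selects $x_t\in\Kset$. An adversary who knows $x_t$ and the
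past selects $\ell_t$ and $\gamma_t$, both convex and $G$-Lipschitz on a neighborhood of
$\Kset$, and jointly measurable in the random outcome and the action. Let
$v_t=\gamma_t(x_t)$, and let $p_t\in\partial\ell_t(x_t)$ and $q_t\in\partial\gamma_t(x_t)$
be measurable subgradients.

The $\sigma$-field $\Fs_t$ contains these objects and all earlier rounds, including their
feedback. The learner observes only $\tilde p_t$, $\tilde q_t$, and
$\tilde v_t=v_t+\varepsilon_t$. For known $\Gh\ge G>0$ and $\sigma\ge0$, these satisfy
\begin{equation}
\label{eq:feedback}
\begin{gathered}
\E[\tilde p_t\mid\Fs_t]=p_t,\qquad \E[\tilde q_t\mid\Fs_t]=q_t,\qquad
\E[\varepsilon_t\mid\Fs_t]=0,\\
\E[\|\tilde p_t\|^2\mid\Fs_t]\le\Gh^2,\qquad
\E[\|\tilde q_t\|^2\mid\Fs_t]\le\Gh^2,\qquad
\E[\varepsilon_t^2\mid\Fs_t]\le\sigma^2.
\end{gathered}
\end{equation}
Nothing else is assumed about the joint law of the errors, and no lower bound is imposed on
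$v_t$. Throughout, $[a]_+=\max\{a,0\}$, $L=D\Gh$, and $B_v=(L^2+\sigma^2)^{1/2}$.

\paragraph{Comparators and metrics.}
A \emph{comparator} is a random point $U\in\Kset$ such that, almost surely,
$\gamma_t(U)\le0$ for every $t\le T$. It may depend on the entire run, so the best feasible
action in hindsight is allowed. We assume that a comparator exists. For a real sequence
$a=(a_1,\dots,a_T)$, write
\[
W(a)=\max\Big\{0,\ \max_{1\le i\le j\le T}\sum_{t=i}^ja_t\Big\}.
\]
The regret and the budget violation are
\[
\Reg_n(U)=\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(U)\big),\qquad \WCV_T=W(v).
\]
The Lipschitz condition gives $|\Reg_n(U)|\le Ln$.

\paragraph{Truncated and bounded values.}
Given a parameter $\alpha>0$, put
\begin{equation}
\label{eq:values}
\beta=\alpha B_v,\qquad y_t=\min\{\alpha\tilde v_t,1\},\qquad
v_t^\circ=\max\{v_t,-L\},\qquad z_t=\alpha(v_t^\circ+\varepsilon_t).
\end{equation}
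The learner can compute $y_t$, while $v_t^\circ$ and $z_t$ occur only in proofs. We use the
elementary inequality
\begin{equation}
\label{eq:scalar}
e^{\min\{z,1\}}\le1+z+z^2\qquad(z\in\R).
\end{equation}
It holds because $e^z\le1+z+z^2/2$ for $z\le0$, $e^z\le1+z+(e-2)z^2$ on $[0,1]$, and $e<3$.

\begin{lemma}[A bounded value]
\label{lem:value}
For every comparator $U$, almost surely, $v_t\le v_t^\circ\le\ip{q_t}{x_t-U}\le L$.
Moreover,
\[
\alpha\tilde v_t\le z_t,\qquad \E[z_t\mid\Fs_t]=\alpha v_t^\circ,\qquad
\E[z_t^2\mid\Fs_t]\le\beta^2.
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $\|q_t\|\le\Gh$, so $\ip{q_t}{x_t-U}\in[-L,L]$. By convexity this
inner product is also at least $v_t-\gamma_t(U)\ge v_t$. This proves the first claim. The
others follow from $v_t\le v_t^\circ$, $|v_t^\circ|\le L$, and \eqref{eq:feedback}.
\end{proof}

\section{Achievable guarantees with a sum over windows}
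\label{sec:main}

\subsection{A normalized Shiryaev--Roberts weight}

\begin{algorithm}[H]
\small
\DontPrintSemicolon
\KwIn{$T$, $\Kset$, $D$, $\Gh$, $\sigma$.}
$\tau\leftarrow\log(2T)$;\quad $\beta\leftarrow\sqrt{\tau/T}$;\quad
$\alpha\leftarrow\beta/B_v$;\quad $\delta\leftarrow L/(3B_vT^2)$\;
$R_1\leftarrow0$; take any $x_1\in\Kset$\;
\For{$t=1,\dots,T$}{
  $S_t\leftarrow\sqrt{t+R_1+\dots+R_t}$;\quad $w_t\leftarrow R_t/(2\beta S_t)$\;
  play $x_t$ and receive $\tilde p_t,\tilde q_t,\tilde v_t$\;
  $x_{t+1}\leftarrow\Pi_\Kset\big(x_t-\frac{D}{2\Gh S_t}(\tilde p_t+w_t\tilde q_t)\big)$\;
  $R_{t+1}\leftarrow(R_t+\delta)\exp\big(\min\{\alpha\tilde v_t,1\}-6\beta^2\big)$\;
}
\caption{Gradient descent with a normalized sum over windows}
\label{alg:main}
\end{algorithm}

\medskip
We define $S_{T+1}$ and $w_{T+1}$ by the same formulas. Unrolling the last line gives
\begin{equation}
\label{eq:unroll}
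R_{j+1}=\delta\sum_{i=1}^j\exp\Big(\sum_{t=i}^j(y_t-6\beta^2)\Big).
\end{equation}
The variables $R_t,S_t,w_t$ are $\Fs_t$-measurable. Since $y_t\le1$, each is bounded by a
deterministic constant.

\subsection{Regret and budget bounds}

\begin{theorem}[Regret and budget guarantee]
\label{thm:main}
In the setting of Section~\ref{sec:setting}, Algorithm~\ref{alg:main} satisfies, for every
comparator $U$ and every $1\le n\le T$,
\begin{equation}
\label{eq:master}
\E\Reg_n(U)+\beta B_v\,\E\sum_{t=1}^{n+1}w_t\le4L\sqrt n.
\end{equation}
In particular $\E\Reg_n(U)\le4L\sqrt n$. Its budget violation satisfies
\begin{equation}
\label{eq:budget}
\E\WCV_T\le11B_v\sqrt{T\log(2T)}+4\sigma\sqrt T.
\end{equation}
\end{theorem}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:main}}{Proof of Theorem 3.1}}
\label{sec:proof}

We first prove two lemmas that do not depend on the choice of weights. The first is the
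gradient descent bound of \citet{zinkevich2003}, extended to a comparator that may depend
on the noise.

\begin{lemma}[Gradient descent against a comparator chosen in hindsight]
\label{lem:primal}
Let $w_t\ge0$ and $S_t$ be bounded and $\Fs_t$-measurable, with $1\le S_1\le S_2\le\cdots$.
Suppose that
\begin{equation}
\label{eq:step}
x_{t+1}=\Pi_\Kset\big(x_t-\eta_t(\tilde p_t+w_t\tilde q_t)\big),\qquad
\eta_t=\frac D{2\Gh S_t}.
\end{equation}
Then, for every comparator $U$ and $1\le n\le T$,
\[
\E\Reg_n(U)+\E\sum_{t=1}^nw_tv_t^\circ
\le L\,\E\Big[2S_n+\sum_{t=1}^n\frac{1+w_t^2}{S_t}\Big].
\]
\end{lemma}
\begin{proof}
Let $d_t=\tilde p_t+w_t\tilde q_t$, $\xi_t=d_t-(p_t+w_tq_t)$, and $M_t=\xi_1+\dots+\xi_t$.
By \eqref{eq:feedback}, $\E[\xi_t\mid\Fs_t]=0$ and
$\E[\|\xi_t\|^2\mid\Fs_t]\le\E[\|d_t\|^2\mid\Fs_t]\le2\Gh^2(1+w_t^2)$.
By convexity and Lemma~\ref{lem:value}, $\Reg_n(U)+\sum_{t\le n}w_tv_t^\circ$ is at most
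\[
\sum_{t=1}^n\ip{d_t-\xi_t}{x_t-U}
=\sum_{t=1}^n\ip{d_t}{x_t-U}+\ip{M_n}{U-x_1}+\sum_{t=1}^n\ip{\xi_t}{x_1-x_t}.
\]
The last sum has mean zero. On every outcome, the other two terms satisfy
\[
\sum_{t=1}^n\ip{d_t}{x_t-U}\le\frac{D^2}{2\eta_n}+\frac12\sum_{t=1}^n\eta_t\|d_t\|^2,
\qquad
\ip{M_n}{U-x_1}\le\frac{D^2}{2\eta_n}+\frac12\eta_n\|M_n\|^2.
\]
For the first bound, divide the projection inequality
$2\eta_t\ip{d_t}{x_t-U}\le\|x_t-U\|^2-\|x_{t+1}-U\|^2+\eta_t^2\|d_t\|^2$ by $2\eta_t$ and
sum by parts, using that $\eta_t$ is nonincreasing. The second follows from
$\|U-x_1\|\le D$ and $2ab\le a^2+b^2$. With $M_0=0$ and $\eta_0=\eta_1$, we also have
\[
\eta_t\|M_t\|^2\le\eta_{t-1}\|M_{t-1}\|^2+2\eta_t\ip{M_{t-1}}{\xi_t}+\eta_t\|\xi_t\|^2.
\]
The middle term has mean zero, so $\E\eta_n\|M_n\|^2\le\E\sum_{t\le n}\eta_t\|\xi_t\|^2$.
The expected total is therefore at most
$\E[D^2/\eta_n+2\Gh^2\sum_{t\le n}\eta_t(1+w_t^2)]$, which is the claimed bound.
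\end{proof}

\begin{lemma}[From observed to true windows]
\label{lem:window}
For every learner and every $\alpha>0$,
\[
\E\WCV_T\le\frac{\E W(y)}\alpha+\frac{\alpha B_v^2T}4+4\sigma\sqrt T.
\]
\end{lemma}
\begin{proof}
We have $\alpha\tilde v_t-y_t\le[z_t-1]_+\le z_t^2/4$, so
$\alpha v_t\le y_t+z_t^2/4-\alpha\varepsilon_t$. With $N_n=\sum_{t\le n}\varepsilon_t$,
summing over a window gives
\[
\alpha\WCV_T\le W(y)+\frac14\sum_{t=1}^Tz_t^2+2\alpha\max_{n\le T}|N_n|.
\]
Now $\E z_t^2\le\alpha^2B_v^2$ by Lemma~\ref{lem:value}. Since $(N_n)$ is a
square-integrable martingale, Doob's inequality \citep{doob1953} gives
$\E\max_{n\le T}N_n^2\le4\E N_T^2\le4\sigma^2T$, and hence
$\E\max_{n\le T}|N_n|\le2\sigma\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The cost of the weights.}
Since $S_n\ge\sqrt n$ and $S_n\ge S_t$ for $t\le n$,
\begin{equation}
\label{eq:S-upper}
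S_n=\frac{n+R_1+\dots+R_n}{S_n}\le\sqrt n+2\beta\sum_{t=1}^nw_t\qquad(n\le T+1).
\end{equation}
Also $\sum_{t\le n}1/S_t\le\sum_{t\le n}t^{-1/2}\le2\sqrt n-1$. For $n\le T$,
Lemma~\ref{lem:primal} thus gives
\begin{equation}
\label{eq:cost}
\E\Reg_n(U)+\E\sum_{t=1}^nw_tv_t^\circ
\le4L\sqrt n-L+L\,\E\sum_{t=1}^n\Big(4\beta w_t+\frac{w_t^2}{S_t}\Big).
\end{equation}

\textbf{Summing the recursion.}
The update reads $e^{6\beta^2}R_{t+1}=(R_t+\delta)e^{y_t}$. Here $e^{y_t}\le3$, and
$e^{y_t}\le1+z_t+z_t^2$ by \eqref{eq:scalar}. Hence Lemma~\ref{lem:value} gives
\begin{equation}
\label{eq:linear}
(1+6\beta^2)\,\E[R_{t+1}\mid\Fs_t]\le(1+\alpha v_t^\circ+\beta^2)R_t+3\delta.
\end{equation}
We divide this by $2\beta S_t$, which is $\Fs_t$-measurable and at least $2\beta$. Because
$S_{t+1}-S_t=(1+R_{t+1})/(S_{t+1}+S_t)\ge\beta w_{t+1}$, we have
\[
\frac{R_{t+1}}{2\beta S_t}=w_{t+1}\Big(1+\frac{S_{t+1}-S_t}{S_t}\Big)
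\ge w_{t+1}+\beta\frac{w_{t+1}^2}{S_{t+1}}.
\]
Taking expectations, we obtain
\[
\E\Big[(1+6\beta^2)w_{t+1}+\beta\frac{w_{t+1}^2}{S_{t+1}}\Big]
\le\E\big[(1+\beta^2)w_t+\alpha w_tv_t^\circ\big]+\frac{3\delta}{2\beta}.
\]
Sum over $t\le n$, use $w_1=0$ and $w_{n+1}\ge0$, and divide by $\alpha=\beta/B_v$. The
constant terms contribute $3\delta n/(2\alpha\beta)=Ln/(2\tau T)\le L$, so
\begin{equation}
\label{eq:gain}
B_v\,\E\sum_{t=1}^{n+1}\Big(5\beta w_t+\frac{w_t^2}{S_t}\Big)
\le\E\sum_{t=1}^nw_tv_t^\circ+L.
\end{equation}
Adding \eqref{eq:cost} and \eqref{eq:gain} and using $L\le B_v$ proves \eqref{eq:master}.

\textbf{Bounding all windows at once.}
Since $\Reg_T(U)\ge-LT$, \eqref{eq:master} gives $\beta\,\E\sum_{t\le T+1}w_t\le5T$. Then
$\E S_{T+1}\le12T$ by \eqref{eq:S-upper}. The number $S_{T+1}^2$ exceeds $\delta$ and every
$R_{j+1}$, so \eqref{eq:unroll} and $\beta^2T=\tau$ give
$\delta e^{W(y)-6\tau}\le S_{T+1}^2$. By Jensen's inequality,
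\[
\E W(y)\le6\tau+2\log\E S_{T+1}-\log\delta\le6\tau+\log\big(432\,T^4B_v/L\big).
\]

It remains to compute the constant. If $L\sqrt T\le9B_v$, then $v_t\le L$ gives
$\WCV_T\le LT\le9B_v\sqrt T$, which implies \eqref{eq:budget} because $9<11\sqrt{\log2}$.
Otherwise $B_v/L<\sqrt T/9$ and $T>81$, so
$432\,T^4B_v/L\le48\,T^{9/2}\le(2T)^{19/4}$. Since
$\tau/\alpha=\alpha B_v^2T=B_v\sqrt{T\tau}$, Lemma~\ref{lem:window} gives
\eqref{eq:budget}, with $6+\frac{19}4+\frac14=11$.
\end{proof}

\subsection{\texorpdfstring{The guarantee for \LEDGER}{The guarantee for Ledger}}
\label{sec:ledger}

\LEDGER\ has a parameter $\alpha>0$ and starts from $Q_0=0$, $H_0=\alpha^2$, and any
$x_1\in\Kset$. It takes the step \eqref{eq:step} with $S_t=\sqrt{t+H_t}$, where
\begin{gather*}
w_t=\alpha(e^{\alpha Q_{t-1}}-1),\qquad H_t=H_{t-1}+w_t^2,\qquad
r_t=16\alpha B_v^2+\frac{8Lw_t}{\sqrt{H_t}+\sqrt{H_{t-1}}},\\
\bar v_t=\max\{-1/\alpha,\min\{\tilde v_t,1/\alpha\}\},\qquad
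Q_t=[Q_{t-1}+\bar v_t-r_t]_+.
\end{gather*}

\begin{theorem}[{\citealp[Theorem~4.1]{aggarwal2026}}]
\label{thm:ledger}
Let $\Phi_\alpha(a)=e^{\alpha a}-\alpha a-1$ and $\Lambda_T=\log((T+1)(4+10L)T)$. In the
setting of Section~\ref{sec:setting}, \LEDGER\ with any $0<\alpha\le(128B_v)^{-1}$
satisfies, for every comparator $U$ and $n\le T$,
\begin{gather}
\E\Reg_n(U)+\E\Phi_\alpha(Q_n)+8\alpha B_v^2\,\E\sum_{t=1}^nw_t
\le4L\sqrt n+4L\alpha+202\alpha^2B_v^2n,
\label{eq:ledger-master}\\
\E\WCV_T\le\frac{\Lambda_T}\alpha+17\alpha B_v^2T+8L\sqrt{2T\Lambda_T}+4\sigma\sqrt T.
\label{eq:ledger-budget}
\end{gather}
The choice $\alpha=\min\{1/128,\sqrt{\Lambda_T/(17T)}\}/B_v$ gives
\begin{equation}
\label{eq:ledger-rates}
\begin{aligned}
\E\Reg_T(U)&\le4L\sqrt T+\tfrac1{32}+\tfrac{202}{17}\Lambda_T=O(\sqrt T),\\
\E\WCV_T&\le F_T+8L\sqrt{2T\Lambda_T}+4\sigma\sqrt T=O\big(\sqrt{T\log(eT)}\big).
\end{aligned}
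\end{equation}
Here $F_T=2B_v\sqrt{17T\Lambda_T}$ when $17T\ge128^2\Lambda_T$, and
$F_T=128B_v\Lambda_T+\frac{17}{128}B_vT$ when $17T<128^2\Lambda_T$. The implied constants
are functions of $D,\Gh,\sigma$.
\end{theorem}
Appendix~\ref{app:ledger} derives this from Lemmas~\ref{lem:value}, \ref{lem:primal},
and~\ref{lem:window}.

\paragraph{Comparison of the bounds.}
The regret bound $4L\sqrt n$ of Theorem~\ref{thm:main} is the first term on the right of
\eqref{eq:ledger-master}. Since $\Lambda_T\ge2\log(2T)$, every $\alpha>0$ satisfies
\[
\frac{\Lambda_T}\alpha+17\alpha B_v^2T\ge2B_v\sqrt{17T\Lambda_T}
\ge\sqrt{136}\,B_v\sqrt{T\log(2T)}>11B_v\sqrt{T\log(2T)}.
\]
So the bound \eqref{eq:budget} is smaller than \eqref{eq:ledger-budget}, even after the term
$8L\sqrt{2T\Lambda_T}$ is deleted from the latter. Algorithm~\ref{alg:main} therefore meets
every regret and violation bound in Theorem~\ref{thm:ledger}.

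\paragraph{Comparison of the proofs.}
The proof in \citet[Appendix~C]{aggarwal2026} rests on five lemmas, in addition to the
bounded value and the passage to true windows. Its gradient descent bound (Lemma~C.2)
corresponds to our Lemma~\ref{lem:primal}, which needs no second projected sequence. Its
truncation estimates and its drift bound for the reset potential (Lemmas~C.1 and~C.3) are
replaced by the linear inequality \eqref{eq:linear}. Its bound on the running maximum
(Lemma~C.4) is replaced by $\E S_{T+1}\le12T$. Its bound on the total regularization
(Lemma~C.5) is not needed.

\section{Conclusion}

With finite-variance feedback, square-root regret and $O(\sqrt{T\log(eT)})$ budget
violation follow from gradient descent and one linear recursion. The proof is short because
the single quantity $S_t$ sets the step size, normalizes the constraint weight, and
dominates every window.

\begin{thebibliography}{99}
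\small

\bibitem[Aggarwal(2026)]{aggarwal2026}
V.~Aggarwal. Constrained online learning with noisy constraint values.
arXiv:2609.06921, 2026.

\bibitem[Catoni(2012)]{catoni2012}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48(4), 2012.

\bibitem[Doob(1953)]{doob1953}
J.~L. Doob. \emph{Stochastic Processes}. Wiley, 1953.

\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and
stochastic optimization. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem[Mahdavi et~al.(2012)]{mahdavi2012}
M.~Mahdavi, R.~Jin, and T.~Yang. Trading regret for efficiency: online convex optimization
with long term constraints. \emph{J. Mach. Learn. Res.}, 13, 2012.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation
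approach to stochastic programming. \emph{SIAM J. Optim.}, 19(4), 2009.

\bibitem[Page(1954)]{page1954}
E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.

\bibitem[Roberts(1966)]{roberts1966}
S.~W. Roberts. A comparison of some control chart procedures. \emph{Technometrics}, 8, 1966.

\bibitem[Shin et~al.(2022)]{shin2022}
J.~Shin, A.~Ramdas, and A.~Rinaldo. E-detectors: a nonparametric framework for sequential
change detection. arXiv:2203.03532, 2022.

\bibitem[Shiryaev(1963)]{shiryaev1963}
A.~N. Shiryaev. On optimum methods in quickest detection problems.
\emph{Theory Probab. Appl.}, 8, 1963.

\bibitem[Sinha and Vaze(2024)]{sinha2024}
A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial
constraints. In \emph{NeurIPS}, 2024.

\bibitem[Wang(1991)]{wang1991}
G.~Wang. Sharp inequalities for the conditional square function of a martingale.
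\emph{Ann. Probab.}, 19(4):1679--1688, 1991.

\bibitem[Yu et~al.(2026a)]{yu2026}
K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's
condition. arXiv:2606.31480, 2026.

\bibitem[Yu et~al.(2026b)]{yuwei2026}
K.~Yu, H.~Wei, and D.~Lee. Rate-optimal algorithm for adversarial linear CMDPs.
arXiv:2610.00927, 2026.

\bibitem[Zhang and Cutkosky(2022)]{zhang2022}
J.~Zhang and A.~Cutkosky. Parameter-free regret in high probability with heavy tails.
arXiv:2210.14355, 2022.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{\texorpdfstring{Proof of Theorem~\ref{thm:ledger}}{Proof of Theorem 3.4}}
\label{app:ledger}

The potential and the regularizer are part of this statement, so we keep the cancellation
and the Cauchy--Schwarz estimate of \citet{yu2026} and \citet{aggarwal2026}. Besides using
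Lemma~\ref{lem:primal}, we shorten the argument in two ways. An exact addition formula
replaces the Taylor expansion across the reset and the estimate of the truncation bias. A
single random variable $Z$ controls both the balance and the regularizers.

We use the notation \eqref{eq:values}, so $\beta\le1/128$. Since $0\le\alpha Q_t\le t$, the
variables $Q_{t-1},w_t,H_t,r_t$ are bounded, and they are $\Fs_t$-measurable.

\begin{proof}[Proof of \eqref{eq:ledger-master}]
Put $\rho_t=\alpha r_t$. As $w_t\le\sqrt{H_t}$, we have
$16\beta^2\le\rho_t\le16\beta^2+8\beta\le9\beta<0.1$. Let $c_t$ be $z_t$ truncated to
$[-1,1]$, so that $\alpha\bar v_t\le c_t$, and put $h_t=c_t-\rho_t\le1$.

The function $\varphi(a)=e^a-a-1$ is nonnegative on $\R$, vanishes at $0$, and increases on
$[0,\infty)$. It satisfies
\[
\varphi(a+h)=\varphi(a)+(e^a-1)(e^h-1)+\varphi(h).
\]
Therefore
\begin{equation}
\label{eq:addition}
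\Phi_\alpha(Q_t)\le\varphi([\alpha Q_{t-1}+h_t]_+)\le\varphi(\alpha Q_{t-1}+h_t)
=\Phi_\alpha(Q_{t-1})+\frac{w_t}\alpha(e^{h_t}-1)+\varphi(h_t).
\end{equation}
Inequality \eqref{eq:scalar}, together with $e^{-1}<\frac34\le1+z+z^2$, gives
\[
e^{c_t}\le1+z_t+z_t^2,\qquad e^{-\rho_t}\le1-0.9\rho_t,\qquad
\varphi(h_t)\le h_t^2\le2z_t^2+162\beta^2.
\]
By Lemma~\ref{lem:value}, $\E[\varphi(h_t)\mid\Fs_t]\le164\beta^2$. Since
$1+\alpha v_t^\circ+\beta^2\ge0.9$ and $\beta^2\le\rho_t/16$, the same lemma gives
\[
\E[e^{h_t}\mid\Fs_t]\le(1-0.9\rho_t)(1+\alpha v_t^\circ+\beta^2)
\le1+\alpha v_t^\circ+\beta^2-0.8\rho_t\le1+\alpha v_t^\circ-\rho_t/2.
\]
Taking expectations in \eqref{eq:addition} and summing over $t\le n$ yields
\begin{equation}
\label{eq:ledger-dual}
\E\Phi_\alpha(Q_n)+\frac12\E\sum_{t=1}^nw_tr_t\le\E\sum_{t=1}^nw_tv_t^\circ+164\beta^2n.
\end{equation}
By the definition of $r_t$,
$\frac12\sum_{t\le n}w_tr_t=8\alpha B_v^2\sum_{t\le n}w_t+4L(\sqrt{H_n}-\alpha)$.

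For $S_t=\sqrt{t+H_t}$ we have $(1+w_t^2)/S_t=(S_t^2-S_{t-1}^2)/S_t\le2(S_t-S_{t-1})$, so
Lemma~\ref{lem:primal} gives
\[
\E\Reg_n(U)+\E\sum_{t=1}^nw_tv_t^\circ\le4L\,\E S_n\le4L\sqrt n+4L\,\E\sqrt{H_n}.
\]
Adding \eqref{eq:ledger-dual} proves \eqref{eq:ledger-master}, even with $164$ in place of
$202$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ledger-budget} and \eqref{eq:ledger-rates}]
Let $Z=\sum_{n=0}^Te^{\alpha Q_n}$. From \eqref{eq:ledger-master}, $\Reg_n(U)\ge-LT$, and
$\beta\le1/128$, we get $\E\Phi_\alpha(Q_n)\le(5L+1)T$. The inequality $e^a\ge2a$ is
equivalent to $e^a\le2+2\varphi(a)$, so $\E e^{\alpha Q_n}\le(4+10L)T$. Jensen's inequality
then gives $\E\log Z\le\Lambda_T$.

On every outcome, $\alpha Q_n\le\log Z$ and
$H_T/H_0=1+\sum_{n=1}^{T-1}(e^{\alpha Q_n}-1)^2\le Z^2$. Cauchy--Schwarz and
$w_t^2/H_t=1-H_{t-1}/H_t\le\log(H_t/H_{t-1})$ give
$\sum_{t\le T}w_t/\sqrt{H_t}\le\sqrt{2T\log Z}$. Summing
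$y_t/\alpha\le\bar v_t\le Q_t-Q_{t-1}+r_t$ over a window, we conclude that
\[
\frac{W(y)}\alpha\le\max_{n\le T}Q_n+\sum_{t=1}^Tr_t
\le\frac{\log Z}\alpha+16\alpha B_v^2T+8L\sqrt{2T\log Z}.
\]
Taking expectations, with Jensen's inequality for the square root, and applying
Lemma~\ref{lem:window} proves \eqref{eq:ledger-budget}.

The stated choice of $\alpha$ satisfies $4L\alpha\le\frac1{32}$,
$\alpha^2B_v^2T\le\Lambda_T/17$, and $\Lambda_T/\alpha+17\alpha B_v^2T=F_T$. This gives the
inequalities in \eqref{eq:ledger-rates}. The orders follow because $\Lambda_T=O(\log(eT))$,
and because $F_T\le256B_v\Lambda_T$ when $17T<128^2\Lambda_T$.
\end{proof}

\end{document}
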